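# Continuous spanning sets for the null space and constrained optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Reduced methods for constrained optimization describe a step in the null space of $t$ constraint gradients in $\mathbb R^n$ by $n-t$ numbers. Byrd and Schnabel pointed out that the required basis cannot, in general, be a continuous function of the gradients. The $n$ columns of the orthogonal projector do vary continuously, but they give no reduction. We show that for $t\le n/2$ the projector is optimal. Every continuous spanning set defined for all full rank matrices has at least $n$ vectors, and every continuous encoding of null vectors, linear or not, uses at least $n$ numbers. The exceptions are $n=2,4,8$, where the least number is $n-1$, and possibly the size $16\times 8$. For $n/2<t\le n-2$ we show that at least $2(n-t)$ numbers are needed. We also show, without a rate, that the number tends to infinity with $n$ even if the null space has fixed dimension two. A method that compresses the gradient continuously into too few numbers must fail to give descent on some perfectly conditioned problem.

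## 1. Introduction.

An algorithm for minimizing a function of $n$ variables subject to $t$ equality constraints usually works in the null space $N(A)=\{h: A^Th=0\}$, where the columns of the $n\times t$ matrix $A$ are the constraint gradients. If $A$ has full rank, this space has dimension $m=n-t$. A basis for it turns the main subproblem into an unconstrained one in $m$ variables.

Coleman and Sorensen (1984) observed that standard factorizations produce bases that jump as $A$ varies. Byrd and Schnabel (1986), drawing on the work of Adams (1962) and others, explained that no choice is continuous on all full rank matrices unless $m=1$ or $A$ is $4\times1$ or $8\times1$. They then gave a quasi-Newton method that can be written entirely in terms of the projector
$$P(A)=I-A(A^TA)^{-1}A^T .$$
That form of their method uses $n\times n$ matrices, while the equivalent form with $m\times m$ matrices uses a discontinuous basis. One would hope to get both continuity and small size by allowing a few redundant vectors.

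> **Question 1:** What is the least number of continuous vector functions of $A$ that span $N(A)$ for every full rank $A\in\mathbb R^{n\times t}$? More generally, how many numbers are needed to encode a vector of $N(A)$ continuously, when $A$ is known?

(The functions may use $A$ itself and not only its null space. If they depend on the null space alone, a classical argument with Stiefel–Whitney classes gives the answer $n$. Over the set of full rank matrices those classes vanish, and the difference is real: when $m=1$, the single vector of cofactors spans the null space.)

The closest earlier work is in topology and algebra. The encoding problem asks for the *level* of a Stiefel manifold under the involution that reverses one vector. Such invariants were studied by Conner and Floyd (1960, 1962) and Dai and Lam (1984), and the case $t=1$ is classical. The spanning problem asks for the number of generators of a stably free module. Raynaud (1968) and Gant and Williams (2024) study free summands of such modules, which correspond to the partial bases considered by Byrd and Schnabel. Asok, Opie, Shin and Syed (2025) study generators of projective modules through Segre classes, which are zero for stably free modules. We know of no earlier answer to Question 1 for general $t$.

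In Section 2 we answer Question 1 for all $t\le n/2$ except the size $16\times8$. The answer is $n$ unless $n=2,4$ or $8$. We also treat a ball of matrices, where in the corresponding range each singular value of the center smaller than the radius costs exactly one extra coordinate.

Section 3 concerns null spaces of small dimension. We show that the cofactor formula has no analogue with a bounded number of vectors once $m\ge2$. The same method limits schemes that update the basis from one iterate to the next, as in Gill, Murray, Saunders, Stewart and Wright (1985). Section 4 gives the consequences for reduced optimization algorithms.

## 2. The number of continuous null space coordinates.

Let $n>t\ge1$ and $m=n-t$. Norms are Euclidean. A *spanning function* with $s$ columns is a continuous function $Z(A)\in\mathbb R^{n\times s}$ whose range is $N(A)$ for each full rank $A$. Our lower bounds hold for a much wider class of functions.

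**Properties of a null space coordinate function.**

1. $F(A,h)\in\mathbb R^r$ is defined and jointly continuous for full rank $A\in\mathbb R^{n\times t}$ and unit vectors $h\in N(A)$.
2. $F(A,h)\ne F(A,-h)$ for all such $A$ and $h$.

Any continuous encoding from which $h$ can be recovered, given $A$, has these properties. So does $Z(A)^Th$ for a spanning function $Z$. Let $r(n,t)$ and $s(n,t)$ be the least possible values of $r$ and $s$. The Borsuk–Ulam theorem and the choice $Z=P$ give
$$m\le r(n,t)\le s(n,t)\le n. \tag{2.1}$$

For a unit vector $v\in\mathbb R^n$ let $H_v=I-2vv^T$, and let $A_v$ consist of the last $t$ columns of $H_v$. We call these matrices the *Householder family*. Let $A_0$ consist of the last $t$ columns of $I$.

**Theorem 2.1.** *Suppose $t\le n/2$ and $(n,t)\neq(16,8)$. Then*
$$r(n,t)=s(n,t)=\begin{cases}n-1,& n=2,4,8,\\ n,&\text{otherwise.}\end{cases}$$
*In addition $r(16,8)\ge15$, and $r(n,t)\ge2m$ whenever $n/2<t\le n-2$. These lower bounds hold even if $F$ is defined only on the Householder family.*

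The proof turns a coordinate function into a self-map of a stunted projective space. The use of these spaces and of Steenrod operations follows the work on vector fields on spheres (Steenrod and Whitehead (1951), James (1976)). Replacing linear maps by odd maps is an idea found in Haefliger and Hirsch (1962), Becker and Schultz (1974) and Crabb (1980).

In this section homology and cohomology have coefficients mod 2. Write $RP_j^k=RP^k/RP^{j-1}$, where $RP_0^k=RP^k_+$ has a disjoint base point. Let $\lambda$ be the Hopf line bundle, and let $X^\eta$ be the Thom spectrum of a virtual bundle $\eta$ over $X$. We use two published results.

**(A)** (Atiyah (1961).) If $X$ is a closed manifold with tangent bundle $\tau$, the Spanier–Whitehead dual of $X^\eta$ is $X^{-\eta-\tau}$. Also $(RP^{m-1})^{j\lambda}=RP_j^{j+m-1}$.

**(B)** (Adams (1962), with the duality in (A).) Write $n=(2a+1)2^b16^c$ with $0\le b\le3$, and put $\rho(n)=2^b+8c$. The attaching map of the top cell of $RP_{n-k}^{n-1}$ is stably trivial only if $k\le\rho(n)$.

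**Proof of Theorem 2.1.** If $n=2,4$ or $8$, complex, quaternion or octonion multiplication gives a continuous basis $Y(a_1)\in\mathbb R^{n\times(n-1)}$ for the orthogonal complement of the first column $a_1$ of $A$. Then $P(A)Y(a_1)$ is a spanning function. With (2.1), this proves the upper bounds and settles $n=2$. The lower bounds follow from this claim.

> **Claim.** Suppose $m\ge2$, $m\le r\le 2m-1$ and $r\le n-1$. If a coordinate function with $r$ components exists on the Householder family, then $n$ is even, $r=n-1$, and $m+1\le\rho(n)$.

Indeed, let $t\le n/2$ and $n>2$. Every $r\le n-1$ then satisfies $r\le2m-1$, so the claim forces $r=n-1$ and $\rho(n)\ge m+1\ge n/2+1$. Since $\rho(n)\le2\log_2n+2$, we have $n<20$. Checking these values leaves $n=4$, $n=8$, and $n=16$ with $m=8$. If instead $t>n/2$, then $2m-1\le n-2$, and the claim excludes every $r\le 2m-1$.

We prove the claim in four steps. Put $j=r-m$, so that $0\le j\le m-1$.

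*Step 1. A family of odd maps.* Define
$$\psi(A,h)=\frac{F(A,h)-F(A,-h)}{\|F(A,h)-F(A,-h)\|}\in S^{r-1}. \tag{2.2}$$
This function is continuous and odd in $h$. Identify $\mathbb R^m$ with the span of the first $m$ coordinate vectors. Then $N(A_v)=H_v\mathbb R^m$, so
$$\psi_v(u)=\psi(A_v,H_vu),\qquad u\in S^{m-1},$$
is a continuous family of odd maps $S^{m-1}\to S^{r-1}$ indexed by $v\in RP^{n-1}$. If $v\in\mathbb R^m$ then $A_v=A_0$. Setting $b(u)=\psi(A_0,u)$, we obtain
$$\psi_v(u)=b(H_vu)\qquad\text{for } v\in RP^{m-1}. \tag{2.3}$$

Let $X=RP^{m-1}$. Odd maps $S^{m-1}\to S^{r-1}$ are the same as sections of the sphere bundle $S(r\lambda)=(S^{m-1}\times S^{r-1})/\pm$ over $X$. Let $\xi\subset r\lambda$ be the orthogonal complement of the section $b$, so that $\xi\oplus\mathbb R\cong r\lambda$. Stereographic projection identifies $S(r\lambda)$ with the fiberwise one-point compactification $S^\xi$, with $b$ at infinity and $-b$ at zero.

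Applied to the identity map of $S^{m-1}$, the same construction identifies $S(m\lambda)$ with $S^\tau$. Here $\tau$ is the tangent bundle of $X$, and $\tau\oplus\mathbb R\cong m\lambda$.

The family $\psi_v$ is thus a section of $S^\xi$ over $RP^{n-1}\times X$. Choose a bundle $\eta$ with $\xi\oplus\eta\cong\mathbb R^L$. Smashing the section with $S^\eta$ in each fiber gives a map $RP^{n-1}_+\wedge X^\eta\to S^L$. By (A), its adjoint is a stable map
$$\gamma:RP^{n-1}_+\longrightarrow X^{\xi-\tau}=X^{j\lambda}=RP_j^{r-1}.$$

*Step 2. The map $\gamma$ is nonzero on $H_a$ for $j\le a\le m-1$.* Let $U\in H^{r-1}(RP^{n-1}\times X)$ be the pullback of the Thom class $U_\xi$ by the section. Let $y$ and $x$ generate the first cohomology of the two factors. By duality and the Thom isomorphism, $\gamma$ is nonzero on $H_a$ exactly when $U$ has a nonzero component $y^ax^{r-1-a}$. For $a\le m-1$ we may compute this component after restricting to $X\times X$.

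By (2.3), the restricted section is the composite of the section $e(v,u)=H_vu$ of $S^\tau$ with the fiberwise map
$$\hat b:S^\tau\to S^\xi,\qquad [u,w]\mapsto[u,b(w)].$$
The map $\hat b$ preserves the sections at infinity, so $\hat b^*U_\xi=c\,U_\tau$ for some $c\in H^j(X)$.

We show that $c=x^j$. If $j=0$, then $c$ is the degree of $b$ mod 2, which is 1 because $b$ is odd. If $j\ge1$, the fiber $S^{r-1}$ has larger dimension than $X$, so $b$ is homotopic through odd maps to the linear inclusion. The class $c$ is constant along this homotopy. For the inclusion we have $\xi=\tau\oplus j\lambda$, and hence $c=w_j(j\lambda)=x^j$.

The section $e$ meets the zero section where $H_vu=-u$, which is the diagonal of $X\times X$. It does so transversally, since the derivative of $v\mapsto H_vu$ at $v=u$ in a direction $w\perp u$ is $-2w$. Therefore $e^*U_\tau$ is the class dual to the diagonal, and
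$$U|_{X\times X}=x^j\sum_{a=0}^{m-1}y^ax^{m-1-a}=\sum_{a=j}^{m-1}y^ax^{r-1-a}.$$
Every term in the last sum is nonzero, as required.

*Step 3. Steenrod operations.* The target of $\gamma$ has no cells below dimension $j$, so $\gamma$ factors through a stable map $\bar\gamma:RP_j^{n-1}\to RP_j^{r-1}$. Following $\bar\gamma$ by the inclusion gives a stable self-map of $RP_j^{n-1}$. In cohomology it sends $y^a$ to $\epsilon_ay^a$, where $\epsilon_a\in\{0,1\}$, and
$$\epsilon_a=1\quad(j\le a\le m-1),\qquad \epsilon_a=0\quad(r\le a\le n-1). \tag{2.4}$$

Let $a_0$ be the least odd integer with $a_0\ge j$, and let $a_1$ be the greatest even integer with $a_1\le n-1$. For odd $a$,
$$Sq^1y^a=y^{a+1},\qquad (Sq^1Sq^2+Sq^2Sq^1)\,y^a=y^{a+3}.$$
A stable map commutes with these operations. Thus $\epsilon_a=\epsilon_{a+1}$ and $\epsilon_a=\epsilon_{a+3}$ for odd $a$, whenever the indices lie between $j$ and $n-1$. It follows that $\epsilon_a$ is constant for $a_0\le a\le a_1$.

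This constant is 1. If $j$ is odd or $j\le m-2$, then $a_0\le m-1$ and (2.4) applies. Otherwise $j=m-1$ is even and at least 2. In that case $2j=r-1$ lies between $a_0$ and $a_1$, and $Sq^jy^j=y^{2j}$ gives $\epsilon_{2j}=\epsilon_j=1$.

Hence $\epsilon_a=1$ for $j\le a\le a_1$. Since $\epsilon_r=0$, we have $a_1<r\le n-1$. So $n$ is even and $r=n-1$.

*Step 4. The top cell.* By Step 3, the restriction of $\bar\gamma$ to $RP_j^{n-2}$ is a self-map inducing an isomorphism in mod 2 homology. It is therefore a 2-local stable equivalence. It also annihilates the stable attaching class of the top cell of $RP_j^{n-1}$, because it extends over that cell. So this class vanishes after localization at 2.

The class comes from the reduced stable homotopy of $RP^{n-2}$, which consists of finite 2-groups because $n-2$ is even. Hence it is zero. By (B), $m+1=n-j\le\rho(n)$. ∎

The theorem contains the nonexistence of a continuous basis, which is the case $s=m$. It also shows that the difficulty is not caused by ill conditioning, since every $A_v$ has orthonormal columns.

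An algorithm may only meet matrices near a given one. The next theorem reduces this local problem to a smaller global one. We put $r(m,0)=s(m,0)=m$.

**Theorem 2.2.** *Let $\bar A\in\mathbb R^{n\times t}$ have any rank, let $\delta>0$, and suppose exactly $k$ of the $t$ singular values of $\bar A$ are less than $\delta$. On the full rank matrices with $\|A-\bar A\|<\delta$, the least number of coordinates is $r(m+k,k)$ and the least number of spanning vectors is $s(m+k,k)$. In particular, both equal $m+k$ if $k\le m$, $m+k\notin\{2,4,8\}$ and $(m,k)\ne(8,8)$.*

**Proof.** After orthogonal changes of variables we may write
$$\bar A=\begin{bmatrix}\Sigma&0\\0&E\end{bmatrix},\qquad A=\begin{bmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{bmatrix}.$$
Here $\Sigma$ is diagonal of order $t-k$ with entries at least $\delta$, and $E$ is $(m+k)\times k$ with $\|E\|<\delta$.

If $\|A-\bar A\|<\delta$, then $A_{11}$ is nonsingular. When $A$ has full rank, so does the $(m+k)\times k$ matrix $S=A_{22}-A_{21}A_{11}^{-1}A_{12}$. The equation $A^Th=0$ is equivalent to
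$$S^Th_2=0,\qquad h_1=-A_{11}^{-T}A_{21}^Th_2 .$$
Thus $h\mapsto h_2$ is an isomorphism of $N(A)$ onto $N(S)$, and it and its inverse depend continuously on $A$. Coordinate functions and spanning functions for $S$ therefore give such functions for $A$.

Conversely, suppose $k\ge1$ and choose $0<\alpha<\delta-\|E\|$. For each full rank $S\in\mathbb R^{(m+k)\times k}$, the matrix $\operatorname{diag}(\Sigma,\alpha S/\|S\|)$ lies in the ball and has null space $\{0\}\times N(S)$. This gives the reverse inequalities. For $k=0$ they follow from the Borsuk–Ulam theorem. The last assertion now follows from Theorem 2.1. ∎

The cases $k=0$ and $k=1$ correspond to Theorems 2.3 and 2.2 of Byrd and Schnabel. Note that $m+k$ is the dimension of the numerical null space of $\bar A^T$ at tolerance $\delta$. In the range stated, a continuous representation must be as large as that space. No restriction on $t$ is involved.

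## 3. The case of few degrees of freedom.

When $t>n/2$, the Householder family cannot give a bound larger than $2m$. Away from $A_0$, the matrix $A_v$ determines $\pm v$ continuously, so the first $m$ columns of $H_v$ form a continuous basis. Near $A_0$ there is another continuous basis, and a partition of unity combines the two into $2m$ spanning vectors. This fact and the cofactor formula suggest the following question.

> **Question 2:** Can the number of continuous coordinates be bounded in terms of the dimension $m$ of the null space alone?

The answer is "no" for every $m\ge2$.

**Theorem 3.1.** *For every $r$ there is an $n_0$ such that $r(n,t)>r$ whenever $n\ge n_0$ and $1\le t\le n-2$.*

The proof rests on Miller's (1984) solution of the Sullivan conjecture. Let $Y$ be the 2-completion of a connected nilpotent finite complex, and let $[W,Y]$ denote the set of homotopy classes of maps from $W$ to $Y$. We use three published results.

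**(C)** (McGibbon (1997), building on Miller (1984).) If $E$ is a connected infinite loop space with finite fundamental group, the space of based maps from $E$ to $Y$ is weakly contractible.

**(D)** (Zabrodsky's lemma; see Dwyer (1996).) Let $E\to W\to B$ be a homotopy fibration of connected spaces. If the space of based maps from $E$ to $Y$ is weakly contractible, then $[B,Y]\to[W,Y]$ is a bijection.

**(E)** (Sullivan (1974).) For finite complexes $K$, the sets $[K,Y]$ have compact Hausdorff topologies for which restriction maps are continuous. For any CW complex $W$, the set $[W,Y]$ is the inverse limit of the sets $[K,Y]$ over the finite subcomplexes $K$ of $W$.

**Proof of Theorem 3.1.** Suppose that coordinate functions with at most $r$ components exist for arbitrarily large $n$, in each case with $m\ge2$. Fix an odd integer $k\ge\max(3,r-1)$. Let $Y$ be the 2-completion of the nilpotent complex $RP^k$, so that $\pi_1Y=\mathbb Z/2$.

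Let $J=\operatorname{diag}(-1,-1,1,\dots,1)$, and let $W_n$ be the quotient of $SO(n)$ by the free involution $Q\mapsto QJ$. These are finite complexes with $W_2\subset W_3\subset\cdots$, and $W_2$ is a circle. Let $W$ be their union.

Take a size for which a coordinate function exists, and define $\psi$ by (2.2). For $Q\in SO(n)$, let $q_1$ be its first column and $A(Q)$ its last $t$ columns. Since $m\ge2$, replacing $Q$ by $QJ$ leaves $A(Q)$ fixed and reverses $q_1$. Hence
$$Q\mapsto\psi(A(Q),q_1)\in S^{r-1}\subset S^k$$
induces a map $W_n\to RP^k$. A path from $I$ to $J$ in $SO(2)$ is sent to a path joining antipodal points. So the composite $W_n\to Y$ is not null homotopic on $W_2$.

Let $C_n\subset[W_n,Y]$ consist of the classes that are nontrivial on $W_2$. It is closed, being the inverse image of a point of $[W_2,Y]$. It is nonempty for arbitrarily large $n$, and hence by restriction for all $n$. By compactness the inverse limit of the $C_n$ is nonempty. By (E) there is a map $W\to Y$ that is not null homotopic.

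On the other hand, $W$ is doubly covered by the stable group $SO$, so there is a homotopy fibration
$$SO\to W\to RP^\infty .$$
By Bott periodicity, $SO$ is a connected infinite loop space, and its fundamental group is $\mathbb Z/2$. The same is true of $RP^\infty=K(\mathbb Z/2,1)$. By (C) and (D), $[W,Y]=[RP^\infty,Y]$ has only one element. This is a contradiction. ∎

We note two consequences. First, if the full rank matrices are covered by $k$ open sets, each with a continuous null space basis, then a partition of unity gives $km$ spanning vectors. So for fixed $m\ge2$, no bounded number of such formulas serves for all $n$. Second, the continuous null vector fields form a stably free module of rank $m$ over the ring of continuous functions of $A$, and any set of generators is a spanning function. So for each $m\ge2$ there is no bound on the number of generators of a stably free module of rank $m$.

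The proof gives no estimate of $n_0$. We have not determined the growth rate of $r(n,t)$ for fixed $m$, its exact value for $n/2<t\le n-2$, or whether $r(16,8)$ is 15 or 16.

The other way to avoid a discontinuous basis is to let it depend on earlier iterates. Let $V_n$ be the set of $n\times(n-m)$ matrices with orthonormal columns, and let $Z_0$ consist of the first $m$ columns of $I$. Consider sequences $A_1,\dots,A_\ell$ in $V_n$ with $\|A_i-A_{i-1}\|\le\varepsilon$ for $1\le i\le\ell$, where $A_0$ is as in Section 2.

An *updating rule* assigns to each such sequence an orthonormal basis of $N(A_\ell)$. We require the basis to depend continuously on the sequence, and to equal $Z_0$ when every $A_i$ equals $A_0$. For $\varepsilon<1$, an example is obtained by orthonormalizing $P(A_i)Z_{i-1}$ at each step. Byrd and Schnabel remarked that an updating scheme may return to the same matrix with a different basis. With enough constraints, every rotated basis must occur.

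**Theorem 3.2.** *For each $m\ge2$ there is an $n_0$ such that, for $n\ge n_0$, $\varepsilon>0$ and all sufficiently large $\ell$, every updating rule has the following properties.*

1. *For each $R\in SO(m)$, some sequence with $A_\ell=A_0$ produces the basis $Z_0R$.*
2. *Suppose that, on sequences with $A_\ell=A_0$, the output is a continuous function of a state in a metric space, and the state depends continuously on the sequence. Then that space has covering dimension at least $m(m-1)/2$.*

**Proof.** Put $d=m(m-1)/2$, and choose a map $q:SO(m)\to S^d$ of degree one. The union of the spaces $V_n=SO(n)/SO(m)$ is $V=Spin/Spin(m)$. Lifting a loop in $V$ to a path starting at the identity, and taking its endpoint, gives the map $\partial$ in the homotopy fibration
$$\Omega Spin\to\Omega V\xrightarrow{\ \partial\ }Spin(m).$$
The fiber is a simply connected infinite loop space.

Let $Y$ be the 2-completion of $S^d$. The composite $Spin(m)\to SO(m)\to S^d\to Y$ is not null homotopic, since its degree is 2, which is nonzero in the 2-adic integers. By (C) and (D), its composite with $\partial$ is not null homotopic either. By (E), this remains true on some finite complex $K$ of loops $\omega_z$, $z\in K$. By compactness these loops lie in one $V_{n_0}$.

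Let $n\ge n_0$. For all large $\ell$, the sequences
$$A_i=\omega_z(\theta i/\ell),\qquad z\in K,\quad 0\le\theta\le1,$$
have steps at most $\varepsilon$. Let $Z(z,\theta)$ be the output of the rule on such a sequence. The orthogonal matrices $[\,Z(z,\theta)\ \ \omega_z(\theta)\,]$ form a continuous family of lifts of the loops, starting at $I$. Thus $Z(z,1)=Z_0R(z)$, where $R:K\to SO(m)$ is homotopic to the projection of $\partial|_K$. In particular, $q\circ R$ is not null homotopic.

If $R$ omitted a rotation, its compact image would miss a small disk. We could take $q$ to collapse the complement of that disk, and $q\circ R$ would be constant. This proves part 1.

If the states had dimension less than $d$, then $q\circ R$ would factor through a compact metric space of dimension less than $d$. Every map from such a space to $S^d$ is null homotopic. This proves part 2. ∎

The bound in part 2 is attained by storing the current basis, since the orthonormal bases of $N(A_0)$ form a manifold of dimension $m(m-1)/2$.

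## 4. The size of the reduced problem in some optimization algorithms.

We return to minimizing $f(x)$ subject to $c(x)=0$, where $c:\mathbb R^n\to\mathbb R^t$. At an iterate with objective gradient $g$ and constraint gradients $A$, a successive quadratic programming method of the type studied by Byrd and Schnabel solves
$$\text{minimize } g^Th+\tfrac12h^TBh\quad\text{subject to } A^Th=0. \tag{4.1}$$
Here $B$ is symmetric and positive definite on $N(A)$.

Any spanning function with $s$ columns gives a continuous reduction of (4.1) to $s$ variables. Replacing $Z$ by $(ZZ^T+I-P)^{-1/2}Z$, we may assume $ZZ^T=P$. Fix $\beta>0$.

**Algorithm 1.**

1. Form $Z=Z(A)$ and the $s\times s$ matrix $M=Z^TBZ+\beta(I-Z^TZ)$.
2. Solve $Mp=-Z^Tg$.
3. Set $h=Zp$.

The matrix $Z^T$ maps $N(A)$ isometrically onto the range of the projector $Z^TZ$. On that range, $M$ represents the restriction of the quadratic form $B$ to $N(A)$. On the orthogonal complement, $M$ equals $\beta I$. Hence $M$ is positive definite, $h$ solves (4.1), and all the quantities depend continuously on $(A,B,g)$. Taking $Z=P$ gives the form of Byrd and Schnabel's Algorithm 3.

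Theorem 2.1 shows that, for $t\le n/2$ and apart from the listed sizes, their form is the smallest continuous instance of Algorithm 1. The limitation does not depend on the quadratic model, or on the reduction being linear.

**Theorem 4.1.** *Suppose a method computes its step as $h=\Psi(A,G(A,g))$, where $G(A,g)\in\mathbb R^r$ is continuous for all full rank $A$ and all $g$, and $\Psi$ is an arbitrary function. If $r<r(n,t)$, there are a matrix $A$ with orthonormal columns and a unit gradient $g\in N(A)$ for which $g^Th\ge0$. This holds in particular in each of the following cases.*

1. *$r<n$, $t\le n/2$, $n\ne2,4,8$ and $(n,t)\ne(16,8)$.*
2. *$r<2(n-t)$ and $n/2<t\le n-2$.*
3. *$t\le n-2$ and $n$ is sufficiently large in terms of $r$.*

**Proof.** Suppose $G(A,g)\ne G(A,-g)$ for all $A$ with orthonormal columns and all unit $g\in N(A)$. Then $G(A(A^TA)^{-1/2},g)$ is a coordinate function with $r$ components, contrary to $r<r(n,t)$.

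So for some such $A$ and $g$, the method computes the same step $h$ for the gradients $g$ and $-g$. One of $g^Th$ and $-g^Th$ is nonnegative. The three cases follow from Theorems 2.1 and 3.1. ∎

The failure occurs at $x=0$ for the problem of minimizing $g^Tx+\frac12\|x\|^2$ subject to $A^Tx=0$. There the Hessian is the identity, the constraint gradients are orthonormal, and the projected gradient has norm one. In case 1, therefore, a general purpose method that represents the reduced gradient by fewer than $n$ numbers must be discontinuous, use information beyond the current $A$ and $g$, or sometimes fail to give descent. This supports Byrd and Schnabel's proposal to accept a discontinuous basis and make the iterates independent of it.
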